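# The Sidelobe Floor of Linear MIMO Radar Arrays on Jittered and Angle-Uniform Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—The restricted isometry guarantee of Li and Petropulu for $K$ targets requires the number $M=M_tM_r$ of virtual antennas to be at least $\kappa=2K/\delta_K$ times the largest unnormalized sidelobe $\beta_\Theta$ on the angular grid. We determine how small $\beta_\Theta$ can be for linear arrays, in a range where the Welch bound is void. For a randomly jittered grid of order $N$ angles in a $60^\circ$ sector, and $CN\le M\le cN^2/\log^3N$, its infimum has exact order $\sqrt{N/\log(M/N)}$ with high probability. The same holds on a grid uniform in angle, for virtual apertures up to $cN^{3/2}$ half-wavelengths. Arrays with $M_t=M_r$ come within logarithmic factors of this floor. On the jittered grid, the least total number of antennas meeting the condition is therefore $\min\{\kappa,\kappa^{1/2}N^{1/4},N\}$, up to powers of $\log N$.**

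***Index Terms*—Collocated MIMO radar, restricted isometry property, antenna selection, density tapering, power sums.**

## I. INTRODUCTION

Li and Petropulu [1] proved the restricted isometry property (RIP) for compressive sensing MIMO radars with arbitrary arrays and grids. The array enters their theorem through the condition $M_tM_r\ge\kappa\beta_\Theta$, and they posed the problem of meeting it with few antennas. On a grid of $N_\theta$ angles matched to a virtual uniform linear array (ULA), as in [2], [3], one has $\beta_\Theta=0$. About $2\sqrt{N_\theta}$ antennas then serve for every $\kappa$.

For other grids, the available bounds are far apart. Random arrays [4] use about $\kappa$ antennas, up to logarithms. On a well-separated grid, the sidelobe envelope of a virtual ULA gives about $\sqrt{\kappa N_\theta}$. The Welch bound [5],
$$\beta_\Theta^2\ge M(N_\theta-M)/(N_\theta-1),$$
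says nothing once $M\ge N_\theta$. The related power sum bounds, see [6], use all exponents from the first one on, so they can be accounted for by the main lobe. Density tapering [7], [8] lowers the sidelobes of equal-amplitude arrays, but we know of no matching lower bound for it, and it does not factor the array into transmit and receive parts. The closest obstruction in spirit is Bernstein's theorem that equal weights force many nodes in a quadrature formula; see [9].

In this paper we close the gap for linear arrays on two grids with $N_\theta\asymp N$ points: a jittered grid and, under an aperture bound, the grid uniform in angle. In the ranges of $M$ given in Theorem 1, we prove
$$\beta_\Theta^2\ge c\min\{M,\ N/\log(2+M/N)\}.$$
For $M\ge CN$ we attain this bound up to a constant, including its logarithm. We also attain it up to logarithmic factors with almost any division into transmit and receive antennas. For $\kappa=N$ on the jittered grid, the earlier bounds leave the antenna count between $N^{1/2}$ and $N$. Up to logarithms, it is $N^{3/4}$.

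Section II fixes the model and the grids. Section III contains the bounds and constructions. Section IV applies them to antenna selection, and Section V concludes.

## II. SIGNAL MODEL

Write $e(x)\triangleq\exp(j2\pi x)$ and $\operatorname{sinc}x\triangleq(\sin x)/x$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $N$ is sufficiently large.

The transmit and receive positions, in half-wavelengths, form multisets $A_t,A_r\subset\mathbb R$ of sizes $M_t,M_r$. As in the placement problem of [1], no minimum spacing is imposed. For a multiset $A$, put $F_A(t)\triangleq\sum_{a\in A}e(at)$. The virtual array $A_t+A_r$ has $M=M_tM_r$ elements and pattern $F=F_{A_t}F_{A_r}$. Its diameter is the *virtual aperture*.

The grid $\Theta$ lies in $|\theta|\le\pi/6$, and $\omega_n\triangleq\frac12\sin\theta_n\in[-\frac14,\frac14]$. The antenna condition [1, (21b)] for RIP order $K$ and parameter $\delta_K$ is
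$$M\ge\kappa\beta_\Theta,\qquad \kappa\triangleq\frac{2K}{\delta_K},\qquad\beta_\Theta\triangleq\max_{n\ne l}|F(\omega_n-\omega_l)|.\tag{1}$$

The normalized measurement matrix $\tilde\Psi$ of [1] has columns
$$(MP)^{-1/2}\,\mathbf v_r(\theta)\otimes\mathbf D(f)\otimes\mathbf X_\tau\mathbf v_t(\theta).$$
Here $\mathbf v_t,\mathbf v_r$ are the steering vectors, $\mathbf D(f)\in\mathbb C^P$ has unimodular entries, and the waveform matrix satisfies $\mathbb E\mathbf X_\tau^H\mathbf X_\tau=\mathbf I$. The columns of one delay-Doppler cell thus have mean Gram matrix $\bar{\mathbf G}=[F(\omega_l-\omega_n)/M]$. Let $\bar\delta_K$ be the largest spectral norm of a principal submatrix of $\bar{\mathbf G}-\mathbf I$ of size at most $K$. By Jensen's inequality, the expected RIP constant of $\tilde\Psi$ is at least $\bar\delta_K$, for any number of samples and pulses.

Call $\Theta$ *$N$-separated* if $|\omega_n-\omega_l|\ge1/N$ for $n\ne l$. Both of the following grids are $N$-separated.

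- **The jittered grid $\Theta_J$.** Let $N=6N_\theta$, $q=\lfloor N/\log^2N\rfloor$ and $Q=qN$. For $0\le i<N_\theta$, put $\omega_i=-\frac14+(3qi+\xi_i)/Q$, with $\xi_i$ independent and uniform on $\{0,\dots,2q\}$.
- **The angle-uniform grid $\Theta_U$.** Let $5\mid N$ and $\Delta=5\pi/(6N)$. Put $\theta_i=i\Delta$ for $|i|\le N/5$.

Arrays may be chosen with full knowledge of the grid. We set $\Lambda\triangleq\log(2+M/N)$.

## III. MAIN RESULTS

We begin with two classical tools.

*Lemma 1:*

(a) (Spencer [10]) For $\mathbf u_1,\dots,\mathbf u_m\in[-1,1]^d$, there are signs such that $\|\sum_i\pm\mathbf u_i\|_\infty\le C\sqrt{m\log(2+d/m)}$.

(b) (van der Corput, see [11, Ch. V]) If $\varphi$ is real, $\varphi'$ is monotone and $|\varphi'|\le\frac12$ on $[a,b]$, then
$$\Big|\sum_{a<m\le b}e(\varphi(m))-\int_a^be(\varphi(u))\,du\Big|\le C.$$

We also use Bernstein's inequality: $\|G'\|_\infty\le\sigma\|G\|_\infty$ on $\mathbb R$ when $G$ is bounded and has exponential type $\sigma$.

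### A. Observations on The Virtual Array Pattern

The first observation passes from samples of a pattern to the values between them.

*Lemma 2:* Let $G(u)=\int e(xu)\,d\mu(x)$, where $\mu$ has total variation at most $V$ and is supported in an interval of length $D$. Suppose each point of $[t-\eta,t+\eta]$ is within $1/(4\pi D)$ of a point where $|G|\le B$. Then
$$|G(t)|\le\max\{2B,\ V2^{-\lfloor D\eta\rfloor}\}.$$

*Proof:* Center the support at zero. We may assume $m=\lfloor D\eta\rfloor\ge1$. The function $G_1(u)=G(u)\operatorname{sinc}^m(2(u-t)/\eta)$ has type at most $2\pi D$, vanishes at infinity, and equals $G(t)$ at $t$. If its maximum modulus is attained outside $[t-\eta,t+\eta]$, that maximum is at most $V2^{-m}$. Otherwise Bernstein's inequality gives $\|G_1\|_\infty\le B+\frac12\|G_1\|_\infty$. ∎

The second observation is a power sum inequality that omits the main lobe. If the sidelobes are low, the antenna density is close to a slowly varying function. At the edge of the array, that function must stay near a small constant for a long stretch, and unit masses cannot imitate it there. The use of smoothing and Parseval's identity follows the Fourier method of discrepancy theory [12].

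*Lemma 3:* Let $N$ be a large real number, and let $A$ consist of $M$ reals, $1\le M\le\exp(N^{1/4})$. For every integer $Q\ge C(M+N)\Lambda$,
$$E\triangleq\frac1Q\sum_{1/N\le|k|/Q\le1/4}|F_A(k/Q)|^2\ \ge\ c\min\{M,N/\Lambda\}.\tag{2}$$

*Proof:* Let $p$ be the probability density proportional to the Ingham product $\prod_{i\ge1}\operatorname{sinc}^2(x/(4i^{3/2}))$. Its type is $\zeta(3/2)/2<\pi/2$, so its Fourier transform is supported in $[-\frac14,\frac14]$. There is an absolute $\gamma>0$ with $p\ge2\gamma$ on $[-1,1]$. Each factor with $i\le(|x|/8)^{2/3}$ is at most $\frac14$, so
$$\int_{|x|\ge\ell}p\le C\exp(-\sqrt\ell).$$

Fix a real even Schwartz function $\psi$ with $0\le\hat\psi\le1$, $\hat\psi=1$ on $[-1,1]$, and $\hat\psi=0$ outside $[-2,2]$. Define the $Q$-periodic functions
$$f(x)=\sum_{a\in A}\sum_{m\in\mathbb Z}p(x-a-mQ),\qquad g=f*\tfrac1N\psi(\cdot/N),\qquad r=f-g.$$
The Fourier coefficients of $f$ are $Q^{-1}\hat p(k/Q)\overline{F_A(k/Q)}$. Hence
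$$\int_0^Qr^2\le E,\qquad |g(z)|\le\frac{5M}N\exp\frac{4\pi|\operatorname{Im}z|}N\quad(z\in\mathbb C).\tag{3}$$
Since $f\ge0$ and $\int_0^Qf=M$, we also have
$$\int_0^Q|g|\le CM,\qquad\int_0^Q|g'|\le CM/N.\tag{4}$$

Suppose $|g|\le\gamma$ on a half-open interval $I$ of integer length at most $Q$. On a unit cell of $I$ containing $m\ge1$ points of $A+Q\mathbb Z$, we have $f\ge2\gamma m$, and so $r\ge\gamma m$. Summing over cells, with multiplicities,
$$\#\big((A+Q\mathbb Z)\cap I\big)\le E/\gamma^2.\tag{5}$$

*Case (i) $|g|<\gamma$ everywhere:* Applying (5) to a period gives $E\ge\gamma^2M$.

*Case (ii) $|g|\ge\gamma$ somewhere:* Put $H=\max\{3,5M/(\gamma N)\}$ and $W=N\log H$, so that $\log H\asymp\Lambda$. A period contains at least $Q/(2W)$ disjoint intervals of length $W$. By (4), the suprema of $|g|$ on them sum to at most
$$W^{-1}\int_0^Q|g|+\int_0^Q|g'|\le CM/N.$$
The hypothesis on $Q$ makes one supremum smaller than $\gamma$. Move right from that interval to the first point where $|g|=\gamma$, and translate this point to zero. Then $|g(0)|=\gamma$, and $|g|\le\gamma$ on $[-W,0]$.

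Consider $\varphi(w)=g(-w^2)/\gamma$ on the disc of radius $R=\sqrt W$. Its modulus is at most $1$ on the real diameter and, by (3), at most $H^{14}$ on the disc. In the upper half-disc, the harmonic measure of the arc is
$$\frac2\pi\arg\frac{R+w}{R-w}\le\frac{2|w|}R,$$
and the lower half is symmetric. Subharmonicity gives $\log|\varphi(w)|\le28|w|(\log H)/R$. Thus $|g(z)|\le C\gamma$ for $|z|\le N/\log H$. By Cauchy's estimate,
$$\gamma/2\le|g|\le\gamma\quad\text{on }[-3\ell,0],\qquad\ell=\lfloor cN/\log H\rfloor.$$

Let $I'=[-2\ell,-\ell]$. By (5), the points of $A+Q\mathbb Z$ in $[-3\ell,0)$ contribute at most $E/\gamma^2$ to $\int_{I'}f$. The others contribute at most $M\int_{|x|\ge\ell}p$. This is at most $1$, since $\ell\ge cN^{3/4}$. Therefore
$$\frac{\gamma\ell}2\le\int_{I'}|g|\le\int_{I'}f+\int_{I'}|r|\le\frac E{\gamma^2}+1+\sqrt{\ell E}.$$
It follows that $E\ge c\ell$. ∎

### B. The Floor on $\beta_\Theta$

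**Theorem 1:**

(a) With probability tending to one, $\Theta_J$ has the following property. Every linear MIMO array with $M\le cN^2/\log^3N$, of any aperture, satisfies
$$\beta_\Theta\ge c\sqrt{\min\{M,N/\Lambda\}},\tag{6}$$
and, for every $K\ge2$,
$$\bar\delta_K\ge\frac cM\sqrt{\min\{K,N\}\,\min\{M,N/\Lambda\}}.\tag{7}$$

(b) On $\Theta_U$, (6) holds for every linear MIMO array with $M\le\exp(N^{1/5})$ and virtual aperture at most $cN^{3/2}$.

*Proof:* (a) Fix an integer $k\in[2q,Q/4]$. Write $k=3qd+r$, with $|r|\le3q/2$ and $1\le d\le(N_\theta+1)/2$. A pair $(i,i+d)$ satisfies $\omega_{i+d}-\omega_i=k/Q$ with probability
$$\frac{2q+1-|r|}{(2q+1)^2}\ge\frac1{12q}.$$
These pairs form disjoint paths, so at least $(N_\theta-d)/2\ge N/30$ of them are mutually disjoint. By Chernoff's bound, at least $N/(720q)$ pairs realize $k/Q$, except with probability $\exp(-c\log^2N)$. With probability tending to one, this holds for all $k$. This event does not involve the array.

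Apply Lemma 3 to the virtual array, with $N/2$ in place of $N$. The bound on $M$ makes $Q=qN$ admissible. We obtain
$$\frac1{N_\theta^2}\sum_{n\ne l}|F(\omega_n-\omega_l)|^2\ge\frac{N}{720q}\cdot\frac{QE}{N_\theta^2}=\frac E{20}\ge c\min\{M,N/\Lambda\}.$$
This proves (6). It also gives a row of $\bar{\mathbf G}$ whose off-diagonal entries have mean square at least $E/(20M^2)$. Take the principal submatrix on that row's index and the indices of its $\min\{K,N_\theta\}-1$ largest off-diagonal entries. The spectral norm of a matrix is at least the Euclidean norm of any row, which gives (7).

(b) Let $t\in[300\Delta,\frac13]$, and let $k$ be the least positive integer with $\sin k\Delta\ge t$. Write $t=\sin(k\Delta)\cos\alpha$, with $0\le\alpha\le\pi/2$. Since $\sin k\Delta-t\le\Delta$,
$$\alpha^2/3\le1-\cos\alpha\le\Delta/\sin k\Delta.$$
In particular $\alpha\le0.1$. Put $i=\lfloor\alpha/\Delta\rfloor$. Both $i\pm k$ are grid indices, because $0.1+\arcsin\frac13+\Delta<\pi/6$. The difference
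$$\omega_{i+k}-\omega_{i-k}=\sin(k\Delta)\cos(i\Delta)$$
is within $\alpha\Delta\sin k\Delta\le\sqrt3\Delta^{3/2}$ of $t$.

Use Lemma 2 with $D=1/(4\pi\sqrt3\Delta^{3/2})\asymp N^{3/2}$ and $\eta=300\Delta$. Since $D\eta\asymp\sqrt N$, it gives $|F|\le\max\{2\beta_\Theta,o(1)\}$ on $[600\Delta,\frac14]$. Lemma 3, with $1/(600\Delta)$ in place of $N$ and any large $Q$, now yields (6). ∎

*Remark 1:* Inequality (7) concerns the RIP constant itself, so it limits every method of analysis. For a virtual ULA on an $N$-separated grid, the Hilbert inequality of [13] gives $\bar\delta_K\le N/M$. Thus (7) is sharp within a factor $C\sqrt\Lambda$ when $K,M\ge N$.

### C. Arrays That Attain The Floor

We first round a density to unit masses by the standard halving argument of [14].

*Lemma 4:* Let $\rho\ge0$ have integer mass $m\ge1$ and be supported in an interval $I$ of length at most $D$, where $D\ge m$. There is a set $B$ of $m$ points of $I$ such that
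$$\Big|F_B(t)-\int e(xt)\rho(x)\,dx\Big|\le C\sqrt{m\log(2+D/m)},\qquad|t|\le\tfrac12.$$

*Proof:* Fix $O(D)$ frequencies that are $1/(4\pi D)$-dense in $[-1,1]$. For large $i$, a set of $2^im$ quantile points of $\rho$, each of weight $2^{-i}$, has error at most $1$ at these frequencies.

Pair the points. Apply Lemma 1(a) to the real and imaginary parts of the differences $e(at)-e(a't)$ within pairs. Keep the point of each pair selected by its sign, and double the weights. The error grows by at most $C2^{-i/2}\sqrt{m\log(2+D/m)}$. Repeat until the weights equal one, and sum the errors. Lemma 2, with $\eta=\frac12$ and $V=2m\le2D$, extends the bound to all $|t|\le\frac12$. ∎

**Theorem 2:** For $CN\le M\le\exp(N^{1/5})$, there is a linear array with $M_t=1$, $M_r=M$ and aperture at most $CN^{5/4}$ such that
$$\beta_\Theta\le C\sqrt{N/\Lambda}$$
on every $N$-separated grid.

*Proof:* We use a power of the transform of Kaiser's window [15] as the *density of antennas*. For $b\ge1$ and $\sigma=\pi/(3N)$, let
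$$\rho(x)=\operatorname{sinc}^6\sqrt{\sigma^2x^2-b^2},\qquad x_0=b/\sigma,\qquad\ell=1/(2b\sigma).$$
On $[-x_0,x_0]$ it equals $(\sinh u/u)^6$, with $u=\sqrt{b^2-\sigma^2x^2}$. There it is at least $1$ and decreases with $|x|$. Outside,
$$0\le\rho(x_0+y)\le\min\{1,(\ell/y)^3\},\qquad y>0.\tag{8}$$
The function $\rho$ is integrable and entire of type $2\pi/N$. By the Paley–Wiener theorem,
$$\int e(xt)\rho(x)\,dx=0,\qquad|t|\ge1/N.\tag{9}$$
Its mass is continuous in $b$ and lies between $cN\exp(b)$ and $CN\exp(7b)$. Choose $b$ so that the mass is $M$. Then $b\asymp\Lambda$ and $\ell\asymp N/\Lambda$. It suffices to approximate the integral in (9) by $M$ unit masses, with error $O(\sqrt\ell)$ for $|t|\le\frac12$.

Define $x(u)$ by $\int_{x(u)}^\infty\rho=u$. Let $m_0=\lceil\int_{x_0}^\infty\rho\rceil$. Then $m_0\le2\ell$ by (8), and $x_0-1\le x(m_0)\le x_0$.

*The center.* Place antennas at $x(m)$ for $m_0<m\le M-m_0$. On this range, the derivative of $tx(u)$ is $-t/\rho(x(u))$. It has modulus at most $\frac12$ and is monotone on each half of the range. By Lemma 1(b), these antennas represent the central part of $\rho$ with error $O(1)$.

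*The tails.* By symmetry, consider $0<u\le m_0$. Let $m_1=\min\{m_0,\lceil\sqrt\ell\rceil\}$. Represent the outermost mass $m_1$ by any $m_1$ points of $[-x_0,x_0]$, with error at most $2m_1$.

Cut the remaining range at the values $u_i=2^im_1<m_0$. The piece starting at $u_i$ has integer mass at most $u_i$. By (8), it lies in $[x_0-1,\ x_0+\sqrt{\ell^3/u_i}]$. Lemma 4, with $D=3\sqrt{\ell^3/u_i}\ge u_i$, represents it with error at most
$$C\sqrt{u_i\log(2+\ell/u_i)}.$$
The $u_i$ double and are at most $2\ell$, so these errors sum to $O(\sqrt\ell)$. The aperture is at most $2x_0+2\ell^{5/4}\le CN^{5/4}$. ∎

To save physical antennas, the pattern must factor. A widely spaced receive array has grating lobes, and the transmit pattern must cancel them across their full width. The third case below builds such wide nulls into an otherwise random transmit array.

**Theorem 3:** Let $N$ be an integer and $s=\lceil4\log_2N\rceil$. For every $M_r$ and every $M_t$ divisible by $s$, there are linear arrays of these sizes, with virtual aperture at most $C(M+Ns^3)$, such that
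$$\beta_\Theta\le Cs^{7/2}\sqrt{\min\{M,N\}}$$
on every $N$-separated grid. If $M\ge36Ns^4$, each array consists of distinct points of the half-wavelength lattice.

*Proof:* We bound $F(t)$ for $1/N\le|t|\le\frac12$.

Let $Y_1,\dots,Y_m$, $m\le N^3$, be independent centered random functions of exponential type at most $N^2$, bounded by $B$ on $\mathbb R$. Hoeffding's inequality on a net of spacing $N^{-5}$, followed by Bernstein's inequality, shows that with positive probability
$$\sup_{|t|\le1/2}\Big|\sum_iY_i(t)\Big|\le CB\sqrt{ms}.\tag{10}$$

We also need a statistically tapered edge, in the manner of [7]. Given an integer $1\le J_0\le36Ns^2$, put $J=sJ_0$. Let $Z$ be a sum of $s$ independent uniform variables on $\{0,\dots,J_0-1\}$. Include each $i\in\{0,\dots,J-1\}$ in a set $S$ independently with probability $\Pr(Z>i)$, and put
$$T(u)=\frac1{1-e(u)}-F_S(u).$$
Then $\mathbb ET(u)=\mathbb Ee(Zu)/(1-e(u))$. Also $|1-e(u)|\ge4\|u\|$, and $|\mathbb Ee(Zu)|\le2^{-s}$ when $\|u\|\ge1/J_0$. By (10), we can fix $S$ so that
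$$|T(u)|\le C\sqrt{Js}+\frac{\mathbf 1\{\|u\|<1/J_0\}}{\|u\|},\qquad u\notin\mathbb Z.\tag{11}$$
For $m\ge J$, the set $B_m=(\{0,\dots,m-1\}\setminus S)\cup(S+m)$ has $m$ elements, and
$$F_{B_m}(u)=(1-e(mu))\,T(u).\tag{12}$$

*Case (i) $M<36Ns^4$:* Use random arrays, as in [4]. Draw each position independently as a sum of $s$ independent uniform variables on $[0,N]$. Each mean pattern has modulus at most $M\pi^{-s}\le1$. Applying (10) to each array gives
$$|F|\le Cs\sqrt M\le Cs^3\sqrt{\min\{M,N\}}.$$

*Case (ii) $\max\{M_t,M_r\}\ge sN$:* This case does not use divisibility, so assume $M_r\ge sN$. Take $J_0=N$, $A_r=B_{M_r}$ and $A_t=M_r\{0,\dots,M_t-1\}$. Then $F(t)=(1-e(Mt))T(t)$, and (11) gives $|F|\le Cs\sqrt N$.

*Case (iii) $M\ge36Ns^4$ and $M_t,M_r<sN$:* Put
$$h=M_t/s<N,\qquad D=Ns^3,\qquad J_0=\lceil35Ns^2/h\rceil.$$
Then $hJ\le36Ns^3$, so $J\le M_r$. Take $A_r=hB_{M_r}$. By (12) and continuity, it suffices to bound $T(ht)F_{A_t}(t)$ for $ht\notin\mathbb Z$.

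For $w\in[-1,1]$, consider the shifted Chebyshev nodes
$$x_i(w)=D\cos\frac{\pi/2+w+2\pi i}s,\qquad0\le i<s.$$
Let $w$ have density proportional to $(1-w^2)^s$. For every integer $k$, the number $\pi/2+w+\pi k$ is at distance at least $\frac12$ from $\pi\mathbb Z$. Hence
$$\Big|\sin\frac{\pi/2+w+\pi k}s\Big|\ge\frac1{\pi s}.\tag{13}$$
The nodes have three properties.

1. For $0\le k<s$, the sum $\sum_ix_i(w)^k$ does not depend on $w$, because $\cos^k$ has trigonometric degree less than $s$.
2. Distinct nodes differ by at least $4D/(\pi s^2)>h$. This follows from (13) and the product formula for a difference of cosines.
3. For real $u\ne0$, $|\mathbb Ee(ux_i(w))|\le\pi s(2N|u|)^{-s}$.

For the third property, move the integral over $w$ to the unit semicircle on which $\operatorname{Im}(ux_i(w))\ge0$. One of the two semicircles has this property, since the sine in (13) has constant sign. On it, with $y=|\operatorname{Im}w|$, we have $|1-w^2|=2y$ and $|\operatorname{Im}x_i(w)|\ge Nsy/\pi$. The integrand is therefore at most
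$$\big(2y\exp(-2N|u|y)\big)^s\le(2N|u|)^{-s}.$$
The path has length $\pi$, and the normalizing integral is at least $2/(s+1)$. This proves the property.

Draw independent copies $w_\nu$ of $w$ for $0\le\nu<h$. Let $a_{\nu,i}$ be the largest integer at most $x_i(w_\nu)$ that is congruent to $\nu$ modulo $h$. By property 2, these are $M_t$ distinct integers. They form $A_t$. Put $Y_\nu(t)=\sum_ie(ta_{\nu,i})$.

*The mean.* The function $x\mapsto e(t\lfloor x\rfloor-tx)$ is $1$-periodic, and its Fourier coefficients have modulus at most one. Its Fejér means converge boundedly almost everywhere, and $x_i(w)$ has a density. Property 3 thus gives
$$|\mathbb Ee(t\lfloor x_i(w)\rfloor)|\le\sum_{k\in\mathbb Z}|\mathbb Ee((t+k)x_i(w))|\le Cs2^{-s}.$$
The $h$ roundings of a fixed $x$ are $\lfloor x\rfloor,\dots,\lfloor x\rfloor-h+1$. Since $|(1-e(u))T(u)|\le1+2J$,
$$|T(ht)\,\mathbb EF_{A_t}(t)|\le\Big|T(ht)\frac{1-e(ht)}{1-e(t)}\Big|\,Cs^22^{-s}\le CNJs^22^{-s}\le1.\tag{14}$$

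*The fluctuation.* For any real $t$, write $t=k/h+v$ with $h|v|=\|ht\|$. Then
$$Y_\nu(t)=e(k\nu/h)\sum_ie(va_{\nu,i}).$$
Replace $a_{\nu,i}$ by $x_i(w_\nu)$, and expand the exponential to degree $s-1$. By property 1, the resulting polynomial is not random. Hence
$$|Y_\nu-\mathbb EY_\nu|\le2s\Big(2\pi h|v|+\frac{(2\pi D|v|)^s}{s!}\Big).$$
If $\|ht\|<1/J_0$, then $|v|<1/(35Ns^2)$, and the last fraction is at most
$$(17.5Ns^2|v|)^s\le35Ns^22^{-s}|v|\le|v|.$$
So $|Y_\nu-\mathbb EY_\nu|\le Cs\|ht\|$ for these $t$, and it is at most $2s$ for all $t$. By (11),
$$|T(ht)(Y_\nu(t)-\mathbb EY_\nu(t))|\le Cs\sqrt{Js}.$$

The $h$ functions inside this modulus are independent and centered. They are trigonometric polynomials of degree $O(Ns^3)$, because $Y_\nu-\mathbb EY_\nu$ vanishes at the poles of $T(ht)$. By (10), some realization has their sum bounded by
$$Cs^2\sqrt{hJ}\le Cs^{7/2}\sqrt N.$$
Together with (14), this bounds $F$. In each case the aperture bound follows from the listed positions. ∎

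### D. About The Number of Antennas

**Corollary 1:** With probability tending to one, the following hold on $\Theta_J$ for linear arrays satisfying (1).

(a) For every $\kappa\ge2$, the least $M_t+M_r$ is within a factor $(\log N)^C$ of
$$\min\{\kappa,\ \kappa^{1/2}N^{1/4},\ N\}.$$

(b) For $\sqrt N\le\kappa\le N^{3/2}/\log^3N$, the least $M_tM_r$ is within a constant factor of
$$\kappa\sqrt{\frac N{\log(2+\kappa/\sqrt N)}}.$$

Both statements also hold on $\Theta_U$, among arrays of virtual aperture at most $cN^{3/2}$, if in addition $\kappa\le N/\log^4N$.

*Proof:* Unless $M$ exceeds the range of Theorem 1, (1) and (6) give
$$M\ge c\kappa^2\qquad\text{or}\qquad M\sqrt\Lambda\ge c\kappa\sqrt N.\tag{15}$$
An $M$ beyond that range already satisfies both lower bounds. The lower bound in (a) follows from (15) and $M_t+M_r\ge2\sqrt M$. For (b), either $M>\kappa\sqrt N$, or $\Lambda\le\log(2+\kappa/\sqrt N)$ and (15) applies.

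For the upper bound in (a), use Theorem 3 with $M_t=M_r$ equal to the least multiple of $s$ exceeding
$$C\min\{\kappa s^{7/2},\ \kappa^{1/2}N^{1/4}s^{7/4}\}.$$
On $\Theta_J$ there is also the virtual ULA $\{0,\dots,q-1\}+q\{0,\dots,N-1\}$, which has $\beta_\Theta=0$ and at most $2N$ antennas. For (b), use Theorem 2 with $M$ a large constant multiple of the stated value, rounded up. When $\kappa\le N/\log^4N$, the arrays taken from Theorems 2 and 3 have aperture $o(N^{3/2})$. ∎

*Remark 2:* The lower bounds allow the transmit array to be optimized too, so they apply to every given transmit array in the placement problem [1, (23)]. Corollary 1 gives the cost of the sufficient condition (1). The RIP itself can be cheaper, as the estimate in Remark 1 indicates. Our lower bound for it is (7).

## IV. AN EXAMPLE

Take $\Theta_J$ and $\kappa=N$. Ignoring logarithms, the bounds on $M_t+M_r$ under (1) are as follows.

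| Method | Bound |
|---|---|
| Welch bound [5] | at least $N^{1/2}$ |
| Random arrays, as in [4] | at most $N$ |
| Virtual ULA | at most $N$ |
| Theorems 1 and 3 | order $N^{3/4}$ |

Now let $M_t=1$, with candidate receive positions $0,\dots,Q-1$. The selection problem [1, (24)] minimizes $\sum_mw_m$ over $w_m\in\{0,1\}$, subject to $\sum_mw_m\ge4$ and
$$\kappa\Big|\sum_mw_me(m(\omega_n-\omega_l))\Big|\le\sum_mw_m,\qquad n\ne l.$$
By Theorem 1 and Case (ii) of the proof of Theorem 3, its optimum lies between $cN^{3/2}/\sqrt{\log N}$ and $CN^{3/2}\log N$ with high probability.

The convex relaxation [1, (25)] allows $w_m\in[0,1]$. Take $Z$ as in that proof, with $J_0=N$, and put $w_m=4\Pr(Z=m)$. The normalized sidelobes are at most $2^{-s}\le N^{-4}$. This is therefore an optimal relaxed solution, with value $4$ and only $O(N\log N)$ nonzero weights. No selection of comparable size is feasible, wherever its antennas are placed. The floor is thus caused by the equal weights.

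## V. CONCLUSIONS

For linear arrays on a jittered grid, and on the angle-uniform grid under an aperture bound, the least unnormalized sidelobe has order $\sqrt{N/\log(M/N)}$ when $M\ge CN$ lies in the ranges of Theorem 1. Balanced MIMO arrays attain it up to logarithmic factors, which determines the antenna cost of the condition in [1] to the same accuracy. The exact logarithmic factor for balanced arrays, larger apertures on the angle-uniform grid, and planar arrays are not settled here.
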